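# A Short Proof That Popular MOEAs Approximate the LargeFront Benchmark Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang, Zheng, and Doerr (NeurIPS 2025) proved that four widely used multi-objective evolutionary algorithms find an additive $\varepsilon$-approximation of the LargeFront benchmark in expected $O(n^2\log n)$ fitness evaluations, a task on which the GSEMO needs exponential time. The algorithms are the NSGA-II with current crowding distance, the NSGA-III, the SMS-EMOA, and the SPEA2. We give a short, self-contained proof of this result. The main simplification concerns the NSGA-III, whose analysis needed a preliminary phase to find and retain the two ends of the Pareto front. One formula for the angle between two plane vectors makes this phase unnecessary. For each of the other three algorithms, comparing the selection criterion with a single threshold suffices. The proof covers all parameter settings of the original theorems and slightly lowers the population sizes required for the NSGA-III and the SPEA2.

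## 1 Introduction

The runtime analysis of multi-objective evolutionary algorithms (MOEAs) began with algorithms such as the (G)SEMO, which select by dominance alone [LTZ04]. It has since reached the algorithms used in applications, among them the NSGA-II [ZLD22], NSGA-III [WD23], SMS-EMOA [BZLQ23], and SPEA2 [RBLQ24]. Most of these works bound the time to cover the Pareto front. When the front is larger than the population, one asks for an approximation instead. Such guarantees are known on OneMinMax for variants of the NSGA-II [ZD25], for the NSGA-III [DZD25], and for a steady-state SPEA2 [ADKL25].

The benchmark $\mathrm{LF}'_\varepsilon$ of Horoba and Neumann [HN09] has a Pareto front of exponential size. They showed that, with high probability, the GSEMO needs $2^{\Omega(n^{1/4})}$ evaluations to find an additive $\varepsilon$-approximation of it. Li et al. [LZZD25] proved that the four popular MOEAs above need only $O(Nn\log n)$ evaluations in expectation once the population size $N$ exceeds a linear threshold. Tu, Zheng, and Doerr [TZD26] recently analyzed the MOEA/D on the same problem.

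Li et al. reduce their result to an invariant of the survival selection, called Property $\mathcal A$. For the NSGA-III, they establish it only after both ends of the Pareto front have been found. They therefore also need a lemma on the survival of extremal objective values and a bound on the time to reach the two ends. The general estimate of Opris et al. [ODNS24] needs no such phase. However, for two objectives with values up to $n$, it asks for about $5.66n$ reference points, whereas the theorem of Li et al. allows $2n+3$.

**Our contributions:** We prove the result of [LZZD25] from the definitions, without relying on any earlier lemma. The conditions are listed below, where $N_r$ is the number of reference points.

| Algorithm | [LZZD25] | This work |
|---|---|---|
| NSGA-II, current crowding distance | $N\ge 2n/3+3$ | same (Theorem 7) |
| NSGA-III, $\epsilon_{\mathrm{nad}}\ge n\varepsilon$ | $N\ge N_r\ge 2n+3$ | $N\ge N_r\ge 2n+1$ (Theorem 10) |
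| SMS-EMOA, $r_1,r_2\le-\varepsilon$ | $N\ge n/2+1$ | same (Theorem 12) |
| SPEA2 | $N\ge n/2+2$ | $N\ge n/2+1$ (Theorem 14) |

The main new step is Lemma 8. There, one integral bounds both the angle between neighboring reference rays from above and the angle between well-separated individuals from below. As a result, the NSGA-III has Property $\mathcal A$ from the first generation on. We need neither the lemma on extremal values, nor the preliminary phase, nor the exact values of the normalization. For the SMS-EMOA, one choice of index in the sorted population reduces the analysis to two one-line inequalities. A single waiting-time argument then serves all four algorithms.

We keep the framework and Property $\mathcal A$ of [LZZD25]. For the NSGA-II and the SPEA2, we use the already short ideas of [ZD25] and [HN09] and claim no novelty. Our comparison with [LZZD25] refers to the chain of lemmas in the conference paper; we have not consulted its supplementary proofs.

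Section 2 introduces the benchmark, Section 3 gives the waiting-time argument, and Section 4 treats the four algorithms. Section 5 concludes.

## 2 Preliminaries

### 2.1 Additive $\varepsilon$-Approximation

We maximize a function $f=(f_1,f_2):\{0,1\}^n\to\mathbb R^2$. A search point $x$ *dominates* $y$ if $f(x)\ge f(y)$ componentwise and $f(x)\ne f(y)$. Populations are multisets of search points. We write $[i..j]=\{i,i+1,\dots,j\}$.

**Definition 1** ([LTDZ02])**.** A search point $x$ *$\varepsilon$-dominates* $y$ if $f_j(x)+\varepsilon\ge f_j(y)$ for $j=1,2$. A population is an *additive $\varepsilon$-approximation* of $f$ if every search point is $\varepsilon$-dominated by one of its members.

The *runtime* of an algorithm is the number of fitness evaluations until its population is such an approximation.

### 2.2 The LargeFront Benchmark

Let $n\ge2$ be even and $m=n/2$. Write $x'$ and $x''$ for the two halves of $x\in\{0,1\}^n$. The *level* $k(x)\in[0..m]$ of $x$ is the number of ones in $x'$. Level $k$ is *inner* if $\min\{k,m-k\}\ge\sqrt n$, and *outer* otherwise.

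**Definition 2** ([HN09])**.** For $\varepsilon>0$, let
$$\mathrm{LF}'_\varepsilon(x)=\varepsilon\cdot\big(2k(x)+a(x),\ 2(m-k(x))+b(x)\big),$$
where $a(x)=b(x)=0$ on outer levels, and $a(x)=\sum_{i=1}^m2^{-i}x''_i$ and $b(x)=\sum_{i=1}^m2^{-i}(1-x''_i)$ on inner levels.

The sum $a(x)+b(x)$ depends only on the level, and we call it the *width* of that level. It is $1-2^{-m}$ for inner levels and $0$ for outer levels. Since $\sqrt n>1$, the levels $0$, $1$, $m-1$, and $m$ are outer.

In all proofs, we measure objective values and the parameters $r$ and $\epsilon_{\mathrm{nad}}$ in units of $\varepsilon$. Thus from now on $f=\mathrm{LF}'_\varepsilon/\varepsilon$. The following facts go back to [HN09].

**Lemma 3.** *Let $x,y\in\{0,1\}^n$.*

(a) *If $k(x)=k(y)$, then $|f_j(x)-f_j(y)|<1$ for $j=1,2$.*

(b) *If $k(y)-k(x)=d\ge1$, then $f_1(y)-f_1(x)>2d-1$ and $f_2(x)-f_2(y)>2d-1$.*

(c) *All objective values lie in $[0,n]$, and no search point dominates another.*

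(d) *A population is an additive $\varepsilon$-approximation of $\mathrm{LF}'_\varepsilon$ if and only if it meets every level.*

*Proof.* Parts (a) and (b) hold because $a$ and $b$ take values in $[0,1)$. Both vanish on levels $0$ and $m$, which gives the range in (c). Dominance between levels is excluded by (b), and within a level by $f_1+f_2$ being constant. By (a) and (b), $x$ $\varepsilon$-dominates $y$ exactly when $k(x)=k(y)$, which gives (d). ∎

## 3 General Approximation Theorem

We use the framework of [LZZD25], with an arbitrary non-empty initial population $P_0$. Generation $t=0,1,\dots$ consists of two steps.

1. Create a multiset $Q_t$ of $\lambda$ independent offspring. With probability $1-p_c$, an offspring is a mutated copy of a parent chosen uniformly from $P_t$. Otherwise crossover is used, about which we assume nothing.
2. Choose $P_{t+1}\subseteq R_t:=P_t\cup Q_t$ by a survival selection.

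The crossover rate $p_c\in[0,1)$ is a constant. Mutation either flips one uniformly chosen bit (one-bit mutation) or flips each bit independently with probability $1/n$ (bit-wise mutation). These conventions apply to all theorems below.

**Definition 4** (Property $\mathcal A$ [LZZD25])**.** A survival selection has *Property $\mathcal A$* if $P_{t+1}$ always meets every level that $R_t$ meets.

The next theorem is an explicit form of [LZZD25, Theorem 7]. Its proof is the standard fitness-level argument. Counting offspring rather than generations treats all values of $\lambda$ at once.

**Theorem 5.** *Suppose that Property $\mathcal A$ holds and $|P_t|\le N$ for all $t$. Then the expected number of offspring created until the population is an additive $\varepsilon$-approximation of $\mathrm{LF}'_\varepsilon$ is at most*
$$\frac{\lambda n}{2}+\frac{2e}{1-p_c}\,Nn(1+\ln n).$$
*In particular, if $\lambda=O(N)$ and the initialization takes $O(N)$ evaluations, the expected runtime is $O(Nn\log n)$.*

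*Proof.* Let $k_0$ be a level met by $P_0$. We wait in turn for the levels $k_0+1,\dots,m$ and then $k_0-1,\dots,0$ to be met. No level is ever lost, so by Lemma 3(d) these $m$ stages suffice.

Once level $k<m$ is met, each further offspring lies on level $k+1$ with probability at least
$$q_k=(1-p_c)\cdot\frac1N\cdot\frac{m-k}{en},$$
regardless of the past. Indeed, it suffices to skip crossover, choose a parent on level $k$, and flip one of the $m-k$ zeros in its first half and no other bit. Including the rest of the successful generation, this stage takes at most $1/q_k+\lambda$ offspring in expectation. For a stage from $k$ to $k-1$, replace $m-k$ by $k$. Summing over all stages and using $\sum_{i=1}^m1/i\le1+\ln n$ in each direction gives the bound. ∎

If offspring are created in independent pairs that share a crossover decision, the same argument applies to the first offspring of each pair. This at most doubles the bound.

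## 4 Approximation Guarantees for Popular MOEAs

It remains to verify Property $\mathcal A$. By Lemma 3(c), all of $R_t$ is non-dominated, so we describe each survival selection for this case only. All ties may be broken arbitrarily.

Call a member of a population *solitary* if no other member lies on its level. The NSGA-II, SMS-EMOA, and SPEA2 delete individuals one at a time until $N$ remain. For them it suffices to show that no deletion removes an individual that is solitary at that moment.

### 4.1 NSGA-II Using the Current Crowding Distance

The NSGA-II [DPAM02] has $|P_t|=\lambda=N$ and sorts $R_t$ into one list per objective. An individual at an end of either list has infinite crowding distance. Any other individual has crowding distance $\delta_1/D_1+\delta_2/D_2$. Here $\delta_j$ is the absolute $f_j$-difference of its two neighbors in list $j$, and $D_j$ is that of the two ends of the list. The variant with current crowding distance [KD06] repeatedly deletes an individual of smallest crowding distance from both lists and updates the values.

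We use the averaging argument of Zheng and Doerr [ZD25]. The threshold is $6/n$.

**Lemma 6.** *If $N\ge 2n/3+3$, then the NSGA-II with current crowding distance has Property $\mathcal A$.*

*Proof.* Consider a deletion from at least $N+1$ individuals, one of which, $x$, is solitary. At least two levels are met, so $0<D_j\le n$.

The gaps between consecutive entries of list $j$ sum to $D_j$, and each gap enters at most two crowding distances. Hence the finite crowding distances sum to at most $4$. There are at least $N+1-4\ge2n/3$ of them, so the smallest is at most $6/n$.

If the crowding distance of $x$ is finite, then in each list one neighbor of $x$ lies on a lower level and the other on a higher level. Lemma 3(b) with $d\ge2$ gives $\delta_1,\delta_2>3$. So the crowding distance of $x$ exceeds $6/n$ in any case, and $x$ is not deleted. ∎

Theorem 5 now yields the first guarantee.

**Theorem 7.** *For $N\ge2n/3+3$, the NSGA-II with current crowding distance has expected runtime $O(Nn\log n)$ on $\mathrm{LF}'_\varepsilon$.*

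### 4.2 NSGA-III

The NSGA-III [DJ14] has $|P_t|=\lambda=N$ and uses the $N_r=p+1$ reference points $(i/p,1-i/p)$, $i\in[0..p]$. The rays from the origin through these points are the *reference rays*. The survival selection has three steps.

*Normalization.* As in [LZZD25], we use the procedure of [BDR19] in the form of [WD23]. It maps $x$ to the vector $g(x)$ with
$$g_j(x)=\frac{f_j(x)-z_j^*}{z_j^{\mathrm{nad}}-z_j^*},$$
where $z_j^*$ is the smallest $f_j$-value seen so far, including in $R_t$. The number $z_j^{\mathrm{nad}}$ is either $\max_{x\in R_t}f_j(x)$ or an axis intercept of a certain line. An intercept is accepted only if it is at least the parameter $\epsilon_{\mathrm{nad}}$ and at most the largest $f_j$-value seen so far. We need nothing else about this procedure.

*Association.* Each $x\in R_t$ is associated with a reference ray nearest to $g(x)$. For $g(x)\neq0$, this is a ray forming the smallest angle with $g(x)$.

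*Niching.* The algorithm selects $N$ individuals one by one. Each time, among the rays that still have an unselected individual, it takes one with the fewest selected individuals and selects a further individual of that ray.

Comparing the angles between individuals with the spacing of the rays is an idea of Wietheger and Doerr [WD23], refined in [ODNS24]. In the plane, both sides of this comparison follow from one formula.

**Lemma 8.** *Let $u,v\in[0,1]^2$ satisfy $v_1-u_1>2/p$ and $u_2-v_2>2/p$. Then no reference ray is nearest to both $u$ and $v$.*

*Proof.* Consider any non-negative vectors $u,v$ with $v-u=(d_1,-d_2)$ and $d_1,d_2>0$. Differentiating the angle $\arctan(w_1/w_2)$ along the segment $w=u+\tau(v-u)$ gives
$$\angle(u,v)=\int_0^1\frac{d_1w_2+d_2w_1}{w_1^2+w_2^2}\,d\tau .$$

For two consecutive reference points, $d_1=d_2=1/p$ and $w_1+w_2=1$. Then $w_1^2+w_2^2\ge1/2$, and the integrand is at most $2/p$. Both axes are reference rays, so every non-zero vector in the quadrant is within angle $1/p$ of its nearest ray.

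For $u,v$ as in the statement, $w\in[0,1]^2$. Then $w_1^2+w_2^2\le w_1+w_2$, and the integrand is at least $\min\{d_1,d_2\}>2/p$. So $u$ and $v$ cannot both be within angle $1/p$ of one ray. ∎

The lemma holds on the whole unit square, so we need not know where the normalization places the population. That it stays within the square was observed in [ODNS24, Lemma 3.1]; we repeat the short argument.

**Lemma 9.** *If $N\ge N_r\ge2n+1$ and $\epsilon_{\mathrm{nad}}\ge n\varepsilon$, then the NSGA-III has Property $\mathcal A$.*

*Proof.* We may assume that $R_t$ meets at least two levels. An accepted intercept is at least $n$ by assumption and at most $n$ by Lemma 3(c). So for either choice of $z_j^{\mathrm{nad}}$,
$$0\le z_j^*\le f_j(x)\le z_j^{\mathrm{nad}}\le n\qquad\text{for all }x\in R_t.$$
Thus $g$ maps $R_t$ into $[0,1]^2$, and its denominators lie in $(0,n]$. By Lemma 3(b), the normalized vectors of individuals on different levels differ by more than $1/n\ge2/p$ in both coordinates, in opposite directions. By Lemma 8, all individuals associated with one ray lie on one level.

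Niching selects one individual from every occupied ray before it selects a second from any. As there are at most $N$ rays, every occupied ray keeps an individual, and hence so does every level met by $R_t$. ∎

Theorem 5 therefore applies from the start of the run.

**Theorem 10.** *For $N\ge N_r\ge2n+1$ and $\epsilon_{\mathrm{nad}}\ge n\varepsilon$, the NSGA-III has expected runtime $O(Nn\log n)$ on $\mathrm{LF}'_\varepsilon$.*

### 4.3 SMS-EMOA

The SMS-EMOA [BNE07] has $|P_t|=N$ and $\lambda=1$. Given a reference point $r$, the hypervolume of a population is the area of the union of the rectangles $[r_1,f_1(x)]\times[r_2,f_2(x)]$ over its members $x$. The contribution of an individual is the area lost by deleting it. The algorithm deletes an individual of $R_t$ with the smallest contribution.

List $R_t$ as $x_0,\dots,x_N$ with $f_1$ non-decreasing. By Lemma 3, $f_2$ is then non-increasing and the level is non-decreasing. The region covered only by $x_i$ is a possibly degenerate rectangle. So $x_i$ contributes $s_ih_i$, where
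$$s_i=f_1(x_i)-f_1(x_{i-1}),\qquad h_i=f_2(x_i)-f_2(x_{i+1}),$$
with the conventions $f_1(x_{-1})=r_1$ and $f_2(x_{N+1})=r_2$.

Comparing the contributions of solitary and crowded individuals goes back to the analysis of the multiplicative LargeFront variant by Brockhoff, Friedrich, and Neumann [BFN08]. Here the threshold is $2$.

**Lemma 11.** *If $N\ge n/2+1$ and $r_1,r_2\le-\varepsilon$, then the SMS-EMOA has Property $\mathcal A$.*

*Proof.* In both parts of the proof, $a$ and $b$ stand for $a(x_i)$ and $b(x_i)$.

*Some individual contributes less than $2$.* Since $k(x_N)\le m\le N-1$, there is a smallest $i\ge0$ with $k(x_{i+1})\le i$. By minimality, $k(x_j)\ge j$ for all $j\le i$. Hence $x_i$ and $x_{i+1}$ both lie on level $i$, and $h_i\le b$. If $i=0$, then $b=0$ and $x_i$ contributes $0$. Otherwise $k(x_{i-1})\ge i-1$ gives $s_i\le2+a$, and
$$s_ih_i\le(2+a)b\le2(a+b)<2.$$

*A solitary $x_i$ contributes at least $2$.* Let $k=k(x_i)$. Both $r_1$ and all $f_1$-values on lower levels are at most $2k-1$, so $s_i\ge1+a$. Likewise $h_i\ge1+b$.

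Some level adjacent to $k$ has width at most $a+b$, because inner levels have the largest width and every outer level has an outer neighbor. If this level is $k-1$, then $k\geq1$, and $r_1$ and all $f_1$-values on lower levels are at most $2(k-1)+a+b$. Hence $s_i\ge2-b$, and
$$s_ih_i\ge(2-b)(1+b)=2+b(1-b)\ge2.$$
If it is $k+1$, then symmetrically $h_i\ge2-a$ and $s_ih_i\ge(1+a)(2-a)\ge2$.

So the deleted individual is not solitary. ∎

Together with Theorem 5, this proves the next guarantee.

**Theorem 12.** *For $N\ge n/2+1$ and $r_1,r_2\le-\varepsilon$, the SMS-EMOA has expected runtime $O(Nn\log n)$ on $\mathrm{LF}'_\varepsilon$.*

### 4.4 SPEA2

The SPEA2 [ZLT01] keeps all of $R_t$ if $|R_t|\le N$. Otherwise it repeatedly deletes an individual whose Euclidean distance in objective space to its nearest remaining neighbor is smallest. Distances to further neighbors serve only to break ties. The first parent population arises by applying this selection to $\lambda$ random search points. As in the framework of [LZZD25], we take $\lambda=O(N)$.

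We use the pigeonhole idea behind the analysis of RADEMO, a simplified SPEA2, in [HN09]. The threshold is $\sqrt2$.

**Lemma 13.** *If $N\ge n/2+1$, then the SPEA2 has Property $\mathcal A$.*

*Proof.* Before each deletion, at least $m+2$ individuals lie on $m+1$ levels. Two of them share a level, and their distance is less than $\sqrt2$ by Lemma 3(a). By Lemma 3(b), a solitary individual has distance more than $\sqrt2$ from all others, so it is not deleted. ∎

A last application of Theorem 5 completes the proof of the result.

**Theorem 14.** *For $N\ge n/2+1$ and $\lambda=O(N)$, the SPEA2 has expected runtime $O(Nn\log n)$ on $\mathrm{LF}'_\varepsilon$.*

## 5 Conclusion and Discussion

For $N=\Theta(n)$, Theorems 7, 10, 12, and 14 give the $O(n^2\log n)$ bounds of Li et al. [LZZD25]. All four algorithms keep every level from the moment they find it, whatever the initial population and the tie-breaking, so one waiting-time argument covers the whole run. By Lemma 3(d), the population size $n/2+1$ for the SMS-EMOA and the SPEA2 cannot be lowered. We do not claim that the thresholds for the NSGA-II and the NSGA-III are optimal.

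Lemma 8 does not refer to the benchmark. It may therefore also shorten other bi-objective analyses of the NSGA-III in which the normalization changes during the run.
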